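\documentclass{amsart}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}

\newcommand{\R}{\mathbb{R}}
\newcommand{\F}{\mathbb{F}}
\newcommand{\D}{\mathbb{D}}
\newcommand{\T}{\mathcal{T}}
\newcommand{\Id}{\mathrm{Id}}
\DeclareMathOperator{\Col}{Col}
\DeclareMathOperator{\Row}{Row}
\DeclareMathOperator{\rank}{rank}
\newcommand{\mat}[1]{\begin{bmatrix}#1\end{bmatrix}}

\begin{document}

\title[Pseudoskeleton Decompositions over Semirings]{Pseudoskeleton Decompositions over Semirings and the Ranks of Their Residuals}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We characterize pseudoskeleton (CUR) decompositions over arbitrary semirings, and determine exactly which semirings allow a characterization by rank. Over division rings, we find every possible rank of the residual of a pseudoskeleton formula of any length; Hamm's characterization over fields is the case of residual zero. We also prove that, among integer ranks, the equivalence of Hamm's two rank conditions singles out those induced by division rings. For tensors, we settle his question on Chidori decompositions over arbitrary fields.
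\end{abstract}

\maketitle

\section{Introduction}

A pseudoskeleton, or CUR, decomposition writes a matrix as $A=CXR$, with $C$ made of columns of $A$ and $R$ made of rows of $A$. The idea appears in work of Penrose \cite{Penrose}, and was developed as a method of approximation by Goreinov, Tyrtyshnikov and Zamarashkin \cite{GTZ}. Its appeal in applications is that the outer factors are pieces of the data \cite{MD}.

The basic algebraic question is when a given choice of columns and rows reproduces $A$. Let $U$ be the submatrix where they cross. For real and complex matrices, Hamm and Huang \cite{HH} showed that each of the standard formulas is exact precisely when $\rank(U)=\rank(A)$. Hamm \cite{Hamm} extended this to ten equivalent conditions, valid over any field and for any generalized inverses. More recently, Karpowicz and Strang \cite{KS} and Karpowicz \cite{K} have treated real or complex sketches in place of submatrices. These characterizations rest on counting dimensions, and they concern only whether a formula is exact.

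This paper strengthens Hamm's theorem in three ways. First, we show that its eight conditions which do not mention rank are equivalent over every semiring, commutative or not, and belong to an infinite family of equivalent identities. The two rank conditions can be added, for some notion of rank, if and only if the semiring satisfies a finiteness condition. This condition holds for commutative rings, Noetherian rings, and nonnegative and Boolean matrices, but fails for tropical matrices. Second, over a division ring we drop the assumption of exactness and find, for each identity in the family, all the ranks that its residual can have. This is stronger than Hamm's theorem already over $\R$. Third, we prove a converse. If an integer rank on a semiring makes the two rank conditions equivalent for all matrices, then it is the usual rank computed after a homomorphism to a division ring. No additivity of the rank is assumed, and the semiring need not have subtraction.

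Several ingredients have antecedents. The link between spanning conditions and $A=CU^\sim R$ is close to the Miller--Clifford theorem \cite{MC} and to Drazin's $(b,c)$-inverses \cite{Drazin}. Our finiteness condition comes from the classical connection between stability of semigroups and the bicyclic monoid (see \cite{EH} for a survey of stability). The rank of $A-CU^\sim R$ follows from a formula of Marsaglia and Styan \cite{MS}. Tian and Cheng \cite{TC} found the extreme ranks of $A-BXC$, and Tian \cite{Tian} those of several short expressions in generalized inverses. Our converse relies on Malcolmson's theorem \cite{Malcolmson}, which applies to rings and assumes both of the block axioms that we derive. Rank inequalities over semirings are studied in \cite{BG}. The nearest converse over semirings known to us is Shitov's theorem \cite{Shitov} that equality of the factor and Gondran--Minoux ranks forces an embedding in a field.

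Section \ref{SEC:Prelim} fixes notation and recalls Hamm's theorem. Sections \ref{SEC:Matrix}, \ref{SEC:Residual} and \ref{SEC:Integer} contain the three results above, in order. Section \ref{SEC:Tensor} treats tensors, including an implication left open in \cite{Hamm} for fields other than $\R$ and $\mathbb C$.

\section{Preliminaries}\label{SEC:Prelim}

A semiring $S$ satisfies the axioms of a ring with $1\neq0$, except that additive inverses are not required; we assume $0s=s0=0$. Multiplication need not commute, and homomorphisms preserve $0$ and $1$. Empty matrices are allowed. We write $\Id_k$ for the identity matrix, $M\oplus N$ for a block diagonal matrix, $\Col(A)$ for the set of columns $Ax$, and $\Row(A)$ for the set of rows $yA$. A \emph{generalized inverse} of $A$ is a matrix $A^\sim$ over $S$ with $AA^\sim A=A$, and $A$ is \emph{regular} if it has one.

Given $A\in S^{m\times n}$, $I\subset\{1,\dots,m\}$ and $J\subset\{1,\dots,n\}$, we always put
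\[C=A(:,J)=AQ,\qquad R=A(I,:)=PA,\qquad U=A(I,J)=PAQ,\]
where $P$ and $Q$ are selection matrices. Listing the indices in $I$ and $J$ first, we write $A=\mat{U&B\\D&E}$.

\begin{theorem}[{\cite[Theorem 3.1]{Hamm}}]\label{THM:Hamm}
Over a field, the following are equivalent:
\begin{enumerate}
\item[(i)] $\rank(U)=\rank(A)$;
\item[(ii)] $\rank(C)=\rank(R)=\rank(A)$;
\item[(iii), (iv)] $A=CU^\sim R$ for some, respectively all, $U^\sim$;
\item[(v), (vi)] $A=CC^\sim AR^\sim R$ for some, respectively all, $C^\sim,R^\sim$;
\item[(vii), (viii)] $A=AR^\sim UC^\sim A$ for some, respectively all, $C^\sim,R^\sim$;
\item[(ix), (x)] for some, respectively all, $U^\sim$,
\begin{equation}\label{EQN:Schur}
B=UU^\sim B,\qquad D=DU^\sim U,\qquad E=DU^\sim B.
\end{equation}
\end{enumerate}
\end{theorem}

The three products in this theorem follow one pattern. Regard $A,C,R,U$ as four distinct \emph{letters}. For a letter $M$, let $P_M=P$ if $M\in\{R,U\}$ and $P_M=\Id_m$ otherwise. Let $Q_M=Q$ if $M\in\{C,U\}$ and $Q_M=\Id_n$ otherwise. Thus $M=P_MAQ_M$.

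\begin{definition}
A \emph{word} is a sequence of letters $w=(M_1,\dots,M_k)$. It is \emph{complete} if it contains $U$, or contains both $C$ and $R$. A \emph{value} of $w$ is a matrix
\[A_w=AG_1AG_2\cdots AG_kA,\qquad G_j=Q_{M_j}M_j^\sim P_{M_j},\]
where a generalized inverse $M_j^\sim$ is chosen independently at each position. The empty word has the value $A$.
\end{definition}

The words $(U)$, $(C,R)$ and $(R,C)$ have the values $CU^\sim R$, $CC^\sim AR^\sim R$ and $AR^\sim UC^\sim A$. A longer example is $(C,R,C,R)$, with values $CC^\sim AR^\sim UC^\sim AR^\sim R$.

Since a semiring has no preferred rank, we allow all candidates.

\begin{definition}
A \emph{rank} on $S$ is a map $\rho$ from the matrices over $S$ to a partially ordered set such that $\rho(XAY)\leq\rho(A)$ whenever the product is defined. It is an \emph{integer rank} if its values are nonnegative integers, $\rho(0)=0$, $\rho(1)=1$, and deleting one row or one column lowers $\rho$ by at most one.
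\end{definition}

Every rank is unchanged by permuting rows or columns and by appending zero rows or columns. Write $M\preceq N$ if $M=XNY$ for some $X,Y$; this is Green's $\mathcal J$-preorder. The class $[M]$ of all $N$ with $M\preceq N\preceq M$ defines a rank, which we call the \emph{universal rank}. Over a division ring, $[M]=[N]$ just says $\rank(M)=\rank(N)$.

\section{Characterization of Pseudoskeleton Decompositions over Semirings}\label{SEC:Matrix}

We begin with the conditions that do not involve rank. They need no hypothesis on the scalars.

\begin{theorem}\label{THM:Semiring}
Let $S$ be a semiring, let $A,C,R,U$ be as above, and let $w$ be any complete word. The following are equivalent:
\begin{enumerate}[(a)]
\item $A$ is regular, $\Col(C)=\Col(A)$ and $\Row(R)=\Row(A)$;
\item $A=CXR$ for some matrix $X$ over $S$;
\item some value of $w$ equals $A$;
\item $A,C,R,U$ are regular, and every value of $w$ equals $A$;
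\item \eqref{EQN:Schur} holds for some $U^\sim$;
\item $U$ is regular, and \eqref{EQN:Schur} holds for every $U^\sim$.
\end{enumerate}
\end{theorem}

When these conditions hold we say that $(I,J)$ is \emph{exact} for $A$. Whether a rank can detect exactness depends on the following property.

\begin{definition}
A semiring is \emph{corner-finite} if, for square matrices $H=H^2$, $X=HXH$ and $Y=HYH$ over it, $XY=H$ implies $YX=H$.
\end{definition}

\begin{theorem}\label{THM:Finite}
For a semiring $S$, the following are equivalent:
\begin{enumerate}[(1)]
\item $S$ is corner-finite;
\item for every regular $A$ and all $I,J$,
\[(I,J)\text{ is exact}\iff [U]=[A]\iff [C]=[R]=[A];\]
\item there is a rank $\rho$ on $S$ such that, for every regular $A$ and all $I,J$, the equality $\rho(U)=\rho(A)$ implies that $(I,J)$ is exact.
\end{enumerate}
\end{theorem}

\subsection{Three lemmata}

Call a letter $M$ \emph{faithful} if there are matrices $Y,Z$ with $AQ_MY=A=ZP_MA$. The letter $A$ is always faithful. The letter $C$ is faithful exactly when $\Col(C)=\Col(A)$, the letter $R$ exactly when $\Row(R)=\Row(A)$, and the letter $U$ exactly when both $C$ and $R$ are.

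\begin{lemma}\label{LEM:Faithful}
Let $M$ be faithful. Then $[M]=[A]$, and $AQ_MM^\sim P_MA=A$ for every $M^\sim$. If $A$ is regular, so is $M$.
\end{lemma}

\begin{proof}
With $Y,Z$ as above, we have $ZM=AQ_M$, $MY=P_MA$ and $ZMY=A$. Hence $[M]=[A]$ and $AQ_MM^\sim P_MA=ZMM^\sim MY=A$. If $A^\sim$ exists, then $M(YA^\sim Z)M=P_MAA^\sim AQ_M=M$.
\end{proof}

\begin{lemma}\label{LEM:Ends}
Suppose that some value of a nonempty word equals $A$. If the word begins with $C$ or $U$, then $C$ is faithful. If it begins with $R$, or ends with $R$ or $U$, then $R$ is faithful.
\end{lemma}

\begin{proof}
If the word begins with $C$ or $U$, its value has the left factor $AQ=C$. If it ends with $R$ or $U$, its value has the right factor $PA=R$. If it begins with $R$, then $A=AR^\sim RN$ for some $N$. Multiplying by $P$ gives $R=RR^\sim RN=RN$, and so $A=AR^\sim R$.
\end{proof}

\begin{lemma}\label{LEM:Stable}
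Let $S$ be corner-finite and $A$ regular. If $[C]=[A]$, then $C$ is faithful. If $[R]=[A]$, then $R$ is faithful.
\end{lemma}

\begin{proof}
Suppose $A=LCN$. Put $H=A^\sim A$, $X=HA^\sim LA$ and $Y=HQNH$. Since $AH=A$, we have $X=HXH$, $Y=HYH$ and $XY=HA^\sim(LCN)H=H$. Therefore $YX=H$, and $A=AYX=C(NHX)$.

Suppose $A=LRN$. Put $H=AA^\sim$, $X=HLPH$ and $Y=ANA^\sim H$. Since $HA=A$, we have $X=HXH$, $Y=HYH$ and $XY=H(LRN)A^\sim H=H$. Therefore $A=YXA=(YHL)R$.
\end{proof}

\subsection{Proofs of Theorems \ref{THM:Semiring} and \ref{THM:Finite}}

\begin{proof}[Proof of Theorem \ref{THM:Semiring}]
(a) $\Leftrightarrow$ (b): If $A=CY=ZR$ is regular, then $A=AA^\sim A=C(YA^\sim Z)R$. Conversely, $A=CXR=A(QXP)A$ gives all three parts of (a).

(a) $\Rightarrow$ (d): Every letter is faithful. By Lemma \ref{LEM:Faithful}, the four matrices are regular and $AG_jA=A$ for every $j$. Hence every value is $A$.

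(d) $\Rightarrow$ (c) is immediate.

(c) $\Rightarrow$ (a): A value of $w$ has the form $ANA$, so $A$ is regular. Delete all faithful letters from $w$. By Lemma \ref{LEM:Faithful}, the resulting word $w'$ still has $A$ as a value. Suppose that $w'$ is nonempty. Its letters are not faithful, so by Lemma \ref{LEM:Ends} it must begin with $U$, and then $C$ is faithful. Thus $w'$ consists of the letters $R$ and $U$. Applying Lemma \ref{LEM:Ends} to its last letter shows that $R$ is faithful. But then $U$ is faithful, a contradiction. So every letter of $w$ is faithful, and completeness gives (a).

Finally, \eqref{EQN:Schur} is the equation $A=CU^\sim R$ written in blocks. Hence (e) and (f) are equivalent to (a) by the case $w=(U)$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{THM:Finite}]
(1) $\Rightarrow$ (2): Exactness gives $[U]=[A]$ by Lemma \ref{LEM:Faithful}. This gives $[C]=[R]=[A]$, because $U\preceq C\preceq A$ and $U\preceq R\preceq A$. The last condition gives exactness by Lemma \ref{LEM:Stable}.

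(2) $\Rightarrow$ (3): Take the universal rank.

(3) $\Rightarrow$ (1): Let $H=H^2$, $X=HXH$, $Y=HYH$ and $XY=H$. Then $F=YX$ satisfies $F^2=HF=FH=F$ and $H=XFY$. Consider
\[A=\mat{F&F\\F&H}=\mat{F\\H}H\mat{F&H},\]
with $U=F$ its upper left block. The matrix $0\oplus H$ is a generalized inverse of $A$. Moreover $A\preceq H\preceq U\preceq A$, so $\rho(U)=\rho(A)$. The choice is therefore exact, and the last equation of \eqref{EQN:Schur} with $U^\sim=F$ reads $H=F^3=YX$.
\end{proof}

\subsection{Corner-finite semirings}

A ring is \emph{stably finite} if $XY=\Id_k$ implies $YX=\Id_k$ for square matrices over it. For rings this is the same as being corner-finite, as one sees by adding $\Id_k-H$ to both $X$ and $Y$. Corner-finiteness passes to subsemirings. It therefore holds for commutative rings, one-sided Noetherian rings, and their subsemirings, including $\R_{\geq0}$. It also holds if all finitely generated subsemirings are finite, since one-sided inverses in a finite monoid are two-sided. This covers the Boolean semiring and all bounded distributive lattices.

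We can now say when Theorem \ref{THM:Hamm} holds without any regularity assumption on $A$.

\begin{corollary}
A semiring has a rank for which conditions \textup{(i)--(x)} are equivalent for all $A,I,J$ if and only if it is a stably finite von Neumann regular ring.
\end{corollary}

\begin{proof}
All matrices over a von Neumann regular ring are regular, so sufficiency follows from Theorems \ref{THM:Semiring} and \ref{THM:Finite}. Conversely, (i) $\Rightarrow$ (iii) with $U=A$ shows that every matrix is regular. Il'in \cite{Ilin} proved that a semiring over which all $3\times3$ matrices are regular is a von Neumann regular ring. It is stably finite by Theorem \ref{THM:Finite}.
\end{proof}

\subsection{Tropical matrices}

Commutativity does not imply corner-finiteness. Write the tropical semiring as $(\R_{\geq0},\max,\cdot)$ and take
\[H=\mat{1&1\\0&1},\qquad X=\mat{1/2&1\\0&1},\qquad Y=\mat{2&2\\0&1}.\]
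Then $H=H^2$, $X=HXH$, $Y=HYH$ and $XY=H$, but the upper right entry of $YX$ is $2$. Such tropical copies of the bicyclic monoid are due to Izhakian and Margolis \cite{IM}. Thus Theorem \ref{THM:Semiring} holds for tropical matrices, although no rank makes condition (i) sufficient for exactness, even for regular $A$.

\section{Ranks of Pseudoskeleton Residuals}\label{SEC:Residual}

In this section $S=\D$ is a division ring, and $(I,J)$ need not be exact. Put
\[\delta=\rank(A)-\rank(U),\qquad \kappa=\rank(A)+\rank(U)-\rank(C)-\rank(R).\]
Given a word $w$, delete every letter $A$ and arrange the remaining letters in a cycle. Let $p(w)$ be the number of places where $C$ is immediately followed by $R$. For example, $p(U)=0$, $p(C,R)=p(R,C)=1$ and $p(C,R,C,R)=2$.

\begin{theorem}\label{THM:Residual}
Let $A\in\D^{m\times n}$, let $I,J$ be arbitrary, and let $w$ be a complete word. Then $0\leq\kappa\leq\delta$. As $A_w$ runs over the values of $w$, the numbers $\rank(A-A_w)$ are exactly the integers $r$ with
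\[\delta\leq r\leq\min\{\rank(A),\ \delta+p(w)\kappa\}.\]
Moreover, $\rank(A-A_w)$ is unchanged if the letters of $w$, with their chosen generalized inverses, are permuted cyclically.
\end{theorem}

In particular, one value of $w$ equals $A$ if and only if all do, if and only if $\delta=0$. Condition (ii) gives $\kappa=-\delta$, and so also forces $\delta=0$. This recovers Theorem \ref{THM:Hamm}. When $\delta>0$, the theorem shows that $A-CC^\sim AR^\sim R$ and $A-AR^\sim UC^\sim A$ have equal rank for each choice of $C^\sim,R^\sim$, and that this rank lies between $\delta$ and $2\delta$. The case $w=(U)$ is the known formula $\rank(A-CU^\sim R)=\delta$ \cite{MS}. The proof works for arbitrary matrices $P$ and $Q$, so it also covers sketches.

\subsection{Lemmata on projectors}

Columns form right vector spaces over $\D$. Set
\[V=\Col(A),\quad W=\Col(C),\quad K=V\cap\ker P,\quad K_0=W\cap K,\quad \overline W=W/K_0.\]
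The matrix $P$ maps $V$ onto $\Col(R)$ with kernel $K$, and $W$ onto $\Col(U)$ with kernel $K_0$. Hence
\begin{equation}\label{EQN:Dims}
\dim\overline W=\rank(U),\qquad \dim(K/K_0)=\kappa.
\end{equation}
If a linear map $b\colon V\to V$ has image in $W$ and vanishes on $K$, we write $\bar b$ for the map it induces on $\overline W$. A projector means an idempotent linear map.

\begin{lemma}\label{LEM:Letters}
For a letter $M$ and a generalized inverse $M^\sim$, let $h\colon V\to V$ be the restriction of $AQ_MM^\sim P_M$.
\begin{enumerate}[(a)]
\item If $M=A$, then $h=1$.
\item If $M=C$, the possible maps $h$ are exactly the projectors with image $W$.
\item If $M=R$, the possible maps $h$ are exactly the projectors with kernel $K$.
\item If $M=U$, then $h(V)\subset W$, $h(K)=0$ and $\bar h=1$.
\end{enumerate}
\end{lemma}

\begin{proof}
Part (a) is the equation $AA^\sim A=A$.

(b) The matrix $CC^\sim$ maps into $W$ and fixes $W$. Conversely, a projector of $V$ onto $W$ extends to a linear map $\D^m\to W$, which has the form $CN$. Since it fixes $W$, we have $CNC=C$.

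(c) The map $h$ vanishes on $K$, and $PhA=RR^\sim R=PA$, so $1-h$ maps $V$ into $K$. Thus $h$ is a projector with kernel $K$. Conversely, a projector $e$ with kernel $K$ factors through $P|_V$, so $e=ANP|_V$ for some $N$. As $1-e$ maps into $K$, we get $RNR=PeA=R$.

(d) The first two claims follow from $h=CU^\sim P|_V$. For $v=Cx$ we have $Phv=UU^\sim Ux=Pv$, so $hv-v\in K_0$.
\end{proof}

\begin{lemma}\label{LEM:Pairs}
Let $f$ run over the projectors of $V$ with image $W$, and $e$ over those with kernel $K$. The maps $1-\overline{fe}$ are exactly the endomorphisms of $\overline W$ of rank at most $\kappa$.
\end{lemma}

\begin{proof}
For $v\in W$ we have $v-fev=f(1-e)v\in f(K)$. Since $f$ fixes $K_0$, the image of $f(K)$ in $\overline W$ has dimension at most $\kappa$ by \eqref{EQN:Dims}.

Conversely, write $V=K_0\oplus W'\oplus K'\oplus V'$ with $W=K_0\oplus W'$ and $K=K_0\oplus K'$, and identify $\overline W$ with $W'$. Since $\dim K'=\kappa$, an endomorphism of rank at most $\kappa$ factors as $\beta\alpha$ with $\alpha\colon W'\to K'$ and $\beta\colon K'\to W'$. Let $f$ be the identity on $W$, $\beta$ on $K'$, and zero on $V'$. Let $1-e$ be the identity on $K$, $\alpha$ on $W'$, and zero on $V'$. Then $f$ and $e$ are projectors of the required kinds, and $1-\overline{fe}=\beta\alpha$.
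\end{proof}

\subsection{Proof of Theorem \ref{THM:Residual}}

\begin{proof}
We have $\kappa\geq0$ by \eqref{EQN:Dims}, and $\delta-\kappa=\rank(C)+\rank(R)-2\rank(U)\geq0$.

For an endomorphism $b$, let $\nu(b)=\dim\ker(1-b)$. If $x$ and $y$ are linear maps in opposite directions, they restrict to inverse isomorphisms between the fixed spaces of $xy$ and $yx$. Hence $\nu(xy)=\nu(yx)$. With $h_j=AG_j|_V$, we have $A-A_w=(1-h_1\cdots h_k)A$, so
\[\rank(A-A_w)=\dim V-\nu(h_1\cdots h_k).\]
This proves the invariance under cyclic permutations. By Lemma \ref{LEM:Letters}(a), we may assume that $A$ does not occur in $w$.

Cut the cyclic word wherever a letter in $\{R,U\}$ is followed by a letter in $\{C,U\}$. There is at least one cut. Indeed, $w$ contains $R$ or $U$, and without cuts each such letter would be followed by $R$. Every letter would then be $R$, contrary to completeness. Rotate $w$ so that it starts just after a cut.

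The cuts divide $w$ into blocks, each beginning with $C$ or $U$ and ending with $R$ or $U$. Within a block, only $R$ can follow $R$ or $U$. With exponents denoting repetition, each block is therefore of one of the types
\[C^sUR^t\quad(s,t\geq0),\qquad\qquad C^sR^t\quad(s,t\geq1),\]
and exactly $p=p(w)$ blocks are of the second type.

Let $b_1,\dots,b_\ell$ be the products of the $h_j$ over the blocks. A projector $f$ onto $W$ satisfies $fx=x$ whenever $x(V)\subset W$. A projector $e$ with kernel $K$ satisfies $xe=x$ whenever $x(K)=0$. Thus, by Lemma \ref{LEM:Letters}, a block of the first type reduces to the map of its letter $U$, and has $\bar b_i=1$. A block of the second type reduces to $fe$, where $f$ comes from its last $C$ and $e$ from its first $R$. By Lemmata \ref{LEM:Letters} and \ref{LEM:Pairs}, the product $b=b_1\cdots b_\ell$ therefore satisfies
\[\bar b=(1-N_1)\cdots(1-N_p),\]
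where $N_1,\dots,N_p$ range independently over all endomorphisms of $\overline W$ of rank at most $\kappa$.

The fixed vectors of $b$ lie in $W$. If $\pi\colon W\to\overline W$ is the quotient map, then $b|_W=\tilde b\pi$ for some $\tilde b\colon\overline W\to W$, and $\bar b=\pi\tilde b$. Hence $\nu(b)=\nu(\bar b)$, and \eqref{EQN:Dims} gives
\[\rank(A-A_w)=\delta+\rank\bigl(1-(1-N_1)\cdots(1-N_p)\bigr).\]
The last rank is at most $\dim\overline W=\rank(U)$. It is also at most $p\kappa$, by repeated use of $1-xy=(1-x)+x(1-y)$.

Conversely, let $0\leq d\leq\min\{\rank(U),p\kappa\}$. From a basis of $\overline W$, choose $p$ disjoint sets of at most $\kappa$ vectors each, with $d$ vectors in total. Let the $N_i$ be the corresponding coordinate projectors. Then $1-\prod_i(1-N_i)=\sum_iN_i$ has rank $d$.
\end{proof}

\section{Characterization of the Admissible Integer Ranks}\label{SEC:Integer}

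Conditions (i) and (ii) of Theorem \ref{THM:Hamm} make sense for any rank and any matrix, regular or not. We show that for an integer rank, their equivalence alone produces a division ring.

\begin{theorem}\label{THM:Integer}
Let $\rho$ be an integer rank on a semiring $S$. The following are equivalent:
\begin{enumerate}[(1)]
\item for all $A,I,J$, we have $\rho(U)=\rho(A)$ if and only if $\rho(C)=\rho(R)=\rho(A)$;
\item for all matrices $X,L,Y$ of compatible sizes,
\begin{equation}\label{EQN:Frobenius}
\rho(XL)+\rho(LY)\leq\rho(L)+\rho(XLY);
\end{equation}
\item there is a homomorphism $\varphi$ from $S$ to a division ring such that $\rho(A)=\rank(\varphi(A))$ for all $A$.
\end{enumerate}
\end{theorem}

When these conditions hold, Theorems \ref{THM:Semiring} and \ref{THM:Residual} apply to $\varphi(A)$. So the first equivalence of Hamm's theorem entails all the others, read in the division ring.

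We will use the following result. A \emph{Sylvester matrix rank function} on a ring is a rank $\sigma$ with nonnegative real values such that $\sigma(0)=0$, $\sigma(1)=1$, and
\begin{equation}\label{EQN:Block}
\sigma(M\oplus N)=\sigma(M)+\sigma(N),\qquad \sigma\mat{M&L\\0&N}\geq\sigma(M)+\sigma(N).
\end{equation}

\begin{theorem}[Malcolmson \cite{Malcolmson}]\label{THM:Malcolmson}
Every integer-valued Sylvester matrix rank function on a ring has the form $\rank\circ\,\psi$ for a homomorphism $\psi$ to a division ring.
\end{theorem}

\subsection{Lemmata on integer ranks}

The first lemma adapts the passage from local to global submodularity that is familiar from matroid theory.

\begin{lemma}\label{LEM:Frobenius}
Condition \textup{(1)} of Theorem \ref{THM:Integer} implies \eqref{EQN:Frobenius}.
\end{lemma}

\begin{proof}
Fix $A$ and write $r(I,J)=\rho(A(I,J))$. For $i\notin I$ and $j\notin J$, let $x,y,z$ be the increases in $r(I,J)$ caused by adding $i$, adding $j$, and adding both. Then $x,y\in\{0,1\}$ and $z\geq\max\{x,y\}$. So $z<x+y$ is possible only if $x=y=z=1$, which (1) excludes when applied to $A(I\cup\{i\},J\cup\{j\})$. Hence
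\[r(I\cup\{i\},J\cup\{j\})-r(I\cup\{i\},J)-r(I,J\cup\{j\})+r(I,J)\geq0.\]
Enlarge $I$ and $J$ to the full index sets one element at a time, and sum this inequality over the resulting grid. The sum telescopes to
\[\rho(A)-\rho(C)-\rho(R)+\rho(U)\geq0.\]
Now take
\[A=\mat{XLY&XL\\LY&L}=\mat{X\\\Id}L\mat{Y&\Id},\]
with $U=XLY$ its upper left block. Here $[A]=[L]$, $[C]=[LY]$ and $[R]=[XL]$, which gives \eqref{EQN:Frobenius}.
\end{proof}

Call a square matrix \emph{elementary} if it is block triangular with identity blocks on the diagonal. Over a semiring such a matrix need not be invertible.

\begin{lemma}\label{LEM:Block}
An integer rank satisfying \eqref{EQN:Frobenius} satisfies \eqref{EQN:Block}, and is unchanged by multiplication on either side by an elementary matrix.
\end{lemma}

\begin{proof}
Apply \eqref{EQN:Frobenius} with the triangular matrix in \eqref{EQN:Block} as the middle factor, $X$ selecting its second block row, and $Y$ selecting its first block column. This gives the inequality in \eqref{EQN:Block}. The lower triangular version follows by permutation.

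In particular $\rho(M\oplus\Id_k)\geq\rho(M)+k$, and deleting the last $k$ rows shows that equality holds. If $N$ has $k$ rows, apply \eqref{EQN:Frobenius} with $X=\mat{0&\Id_k}$, $L=M\oplus\Id_k$ and $Y=\Id\oplus N$. We obtain
\[k+\rho(M\oplus N)\leq\rho(M)+k+\rho(N),\]
which completes \eqref{EQN:Block}.

An elementary $k\times k$ matrix $T$ has $\rho(T)\geq k=\rho(\Id_k)$. Taking $L=\Id_k$ in \eqref{EQN:Frobenius} gives $\rho(TM)\geq\rho(M)$ and $\rho(MT)\geq\rho(M)$. The reverse inequalities hold for every rank.
\end{proof}

Let $S^\Delta$ be the ring of formal differences of $S$. Each matrix over $S^\Delta$ is a difference $M-N$ of matrices over $S$, and $M-N=M'-N'$ means that $M+N'+Z=M'+N+Z$ for some $Z$ over $S$. The canonical map $\iota\colon S\to S^\Delta$ need not be injective. We suppress it inside matrix expressions over $S^\Delta$.

\begin{lemma}\label{LEM:Extension}
If an integer rank $\rho$ on $S$ satisfies \eqref{EQN:Frobenius}, then $S^\Delta\neq0$ and $\rho=\sigma\circ\iota$ for an integer-valued Sylvester matrix rank function $\sigma$ on $S^\Delta$.
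\end{lemma}

\begin{proof}
For $M,N\in S^{m\times n}$, define
\[\sigma(M-N)=\rho\mat{M&\Id_m\\N&\Id_m}-m,\qquad \tau(M-N)=\rho\mat{M&N\\\Id_n&\Id_n}-n.\]
We establish three properties of $\sigma$. The corresponding properties of $\tau$ follow by exchanging rows with columns and left with right.

First, $\sigma$ is well defined and $\sigma\circ\iota=\rho$. Adding the same matrix over $S$ to $M$ and $N$ multiplies the defining matrix on the right by an elementary matrix. By Lemma \ref{LEM:Block}, this preserves $\rho$. If $M+N'+Z=M'+N+Z$, then adding $N'+Z$ to both members of $(M,N)$ and adding $N+Z$ to both members of $(M',N')$ produce the same pair. So $\sigma$ is well defined. When $N=0$, the defining matrix is an elementary matrix times $M\oplus\Id_m$, so $\sigma(M-0)=\rho(M)$. In particular $\iota(1)\neq\iota(0)$.

Second, $\sigma$ satisfies \eqref{EQN:Block} and its lower triangular version. Represent the zero blocks as $0-0$. After permuting rows and columns, the defining matrix of a block triangular matrix is block triangular, and its diagonal blocks are the defining matrices of the original diagonal blocks. The same is true with diagonal in place of triangular. Now apply Lemma \ref{LEM:Block}.

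Third, $\sigma(XY)\leq\sigma(X)$ for all $X,Y$ over $S^\Delta$. If $L$ is a matrix over $S$, then passing from $X$ to $XL$ multiplies the defining matrix on the right by $L\oplus\Id_m$. Hence $\sigma(XL)\leq\sigma(X)$, with equality when $L$ is elementary. Writing $Y=L-L'$, we get
\[\sigma(XY)=\sigma\left(\mat{X&-X}\mat{L\\L'}\right)\leq\sigma\mat{X&-X}=\sigma\mat{X&0}\leq\sigma(X).\]
The second equality adds the first block column to the second, and the last inequality uses $\mat{X&0}=X\mat{\Id&0}$. The corresponding property of $\tau$ is $\tau(XY)\leq\tau(Y)$.

These properties give
\begin{align*}
\tau(M-N)+n&=\sigma\mat{M&N\\\Id_n&\Id_n}\geq\sigma\mat{M-N&N\\0&\Id_n}\geq\sigma(M-N)+n,\\
\sigma(M-N)+m&=\tau\mat{M&\Id_m\\N&\Id_m}\geq\tau\mat{M-N&0\\N&\Id_m}\geq\tau(M-N)+m.
\end{align*}
Thus $\sigma=\tau$, and this function does not increase under multiplication on either side. It is nonnegative because $\sigma(X)\geq\sigma(X\cdot0)=0$.
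\end{proof}

\subsection{Proof of Theorem \ref{THM:Integer}}

\begin{proof}
(1) $\Rightarrow$ (2) is Lemma \ref{LEM:Frobenius}. For (2) $\Rightarrow$ (3), apply Theorem \ref{THM:Malcolmson} to the function $\sigma$ of Lemma \ref{LEM:Extension}, and put $\varphi=\psi\circ\iota$. For (3) $\Rightarrow$ (1), apply Theorem \ref{THM:Finite} to $\varphi(A)$.
\end{proof}

The deletion axiom cannot be omitted. Over $\mathbb Z$, let $\rho$ be the usual rank when that is at least two, and the rank modulo $2$ otherwise. This is a rank satisfying (1). It does not satisfy (3), because $\rho(2)=0$ while $\rho(2\oplus1)=2$.

\subsection{Factor rank}

A semiring with $1+1=1$ has no homomorphism to a division ring. So no integer rank on Boolean or tropical matrices makes (i) and (ii) equivalent.

On a general semiring, the standard integer rank is the \emph{factor rank}: the least $k$ such that $A=XY$ with $X$ having $k$ columns. A ring is a \emph{Sylvester domain} if, whenever $XY=0$ and $X$ has $k$ columns, the factor ranks of $X$ and $Y$ sum to at most $k$. Dicks and Sontag \cite{DS} proved that these are exactly the rings with a homomorphism to a division ring that preserves factor rank. They include $\mathbb Z$, $\F[x,y]$ and free algebras over a field $\F$, but not $\F[x,y,z]$.

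\begin{corollary}
Let $S$ be a ring or a commutative semiring. Conditions \textup{(i)} and \textup{(ii)}, read with factor rank, are equivalent for all $A,I,J$ if and only if $S$ is a Sylvester domain.
\end{corollary}

\begin{proof}
For rings, combine Theorem \ref{THM:Integer} with the theorem of Dicks and Sontag. It remains to exclude a commutative semiring $S$ that is not a ring.

We recall the standard argument that $S$ maps onto the Boolean semiring. Consider the proper ideals that contain $a$ and $b$ whenever they contain $a+b$. The additively invertible elements form one, so Zorn's lemma gives a maximal one, $\mathfrak p$. If $a\notin\mathfrak p$, the summands of elements of $\mathfrak p+Sa$ form a larger ideal closed under taking summands. Hence $1+y\in\mathfrak p+Sa$ for some $y$. If also $ab\in\mathfrak p$, then $b+yb\in\mathfrak p$, so $b\in\mathfrak p$. The indicator of $S\setminus\mathfrak p$ is therefore the required homomorphism.

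Let $M=\Id_4+\Pi$, where $\Pi$ is the permutation matrix of the cycle $(1\,2\,3\,4)$. Since $M_{ij}M_{ji}=0$ for $i\neq j$, no all-ones submatrix contains two diagonal entries. So $M$ has factor rank $4$ over the Boolean semiring, and hence over $S$. Over any division ring, $M$ annihilates $(1,-1,1,-1)^T$ and has rank at most $3$. Thus condition (3) of Theorem \ref{THM:Integer} fails.
\end{proof}

\section{Tensor CUR Decompositions over Semirings}\label{SEC:Tensor}

\subsection{Tensor notation}

For $\T\in S^{d_1\times\cdots\times d_n}$, let $\T_{(i)}$ be the unfolding whose rows are indexed by the $i$-th mode. Mode products are defined by $(\T\times_iY)_{(i)}=Y\T_{(i)}$. When $S$ is commutative, products in different modes commute. Choose row indices $I_i$, with selection matrices $P_i$, and column indices $J_i$ of $\T_{(i)}$. Put
\[C_i=\T_{(i)}(:,J_i),\qquad R_i=\T_{(i)}(I_i,:),\qquad U_i=\T_{(i)}(I_i,J_i),\]
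and $\mathcal R=\T(I_1,\dots,I_n)=\T\times_{i=1}^nP_i$. Following \cite{CHHN}, the general case is called a \emph{fiber} decomposition, and the case $J_i=\prod_{j\neq i}I_j$ a \emph{Chidori} decomposition.

\subsection{Characterizations of fiber and Chidori decompositions}

\begin{theorem}\label{THM:Tensor}
Over a commutative semiring $S$, the following are equivalent:
\begin{enumerate}[(a)]
\item $\T=\mathcal R\times_{i=1}^nC_iU_i^\sim$ for some $U_1^\sim,\dots,U_n^\sim$;
\item every $U_i$ is regular, and this equality holds for all $U_1^\sim,\dots,U_n^\sim$;
\item $(I_i,J_i)$ is exact for $\T_{(i)}$ for every $i$.
\end{enumerate}
In the Chidori case they are also equivalent to
\begin{enumerate}
\item[(d)] $\T_{(i)}$ is regular and $\Row(R_i)=\Row(\T_{(i)})$ for every $i$.
\end{enumerate}
If $S$ is corner-finite and every $\T_{(i)}$ is regular, they are equivalent to $[U_i]=[\T_{(i)}]$ for all $i$, and in the Chidori case to $[R_i]=[\T_{(i)}]$ for all $i$.
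\end{theorem}

Over a field, the last assertion says that condition (v) of \cite[Theorem 4.2]{Hamm} is equivalent to the other conditions there. This was proved in \cite{Hamm} for $\R$ and $\mathbb C$ and left open in general. For integer ranks, fields are exactly the limit of this statement.

\begin{theorem}\label{THM:TensorRank}
Let $\rho$ be an integer rank on an arbitrary semiring. The implication
\[\rho(R_i)=\rho(\T_{(i)})\text{ for all }i\quad\Longrightarrow\quad\rho(U_i)=\rho(\T_{(i)})\text{ for all }i\]
holds for all tensors and all Chidori index sets if and only if $\rho=\rank\circ\,\varphi$ for a homomorphism $\varphi$ to a commutative field.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{THM:Tensor}]
(a) $\Rightarrow$ (c): Unfolding in mode $i$ gives $\T_{(i)}=C_iU_i^\sim R_iN_i$ for some $N_i$. Selecting the rows $I_i$ gives $R_i=U_iU_i^\sim R_iN_i$. Since $U_iU_i^\sim$ is idempotent, it follows that $U_iU_i^\sim R_i=R_i$, and then that $R_i=R_iN_i$. Hence $\T_{(i)}=C_iU_i^\sim R_i$.

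(c) $\Rightarrow$ (b): By Theorem \ref{THM:Semiring}, $U_i$ is regular and $\T=\T\times_i(C_iU_i^\sim P_i)$ for every $U_i^\sim$. Apply these $n$ identities in turn.

The implications (b) $\Rightarrow$ (a) and (c) $\Rightarrow$ (d) are immediate.

(d) $\Rightarrow$ (c): Choose $Z_j$ with $\T_{(j)}=Z_jR_j$, so that $\T=\T\times_j(Z_jP_j)$. Using this for all $j\neq i$ gives
\[\T=(\T\times_{j\neq i}P_j)\times_{j\neq i}Z_j.\]
In the Chidori case, the mode-$i$ unfolding of $\T\times_{j\neq i}P_j$ is $C_i$. Thus $\T_{(i)}=C_iN$ for some $N$, and condition (a) of Theorem \ref{THM:Semiring} holds.

The rank statements follow from Theorem \ref{THM:Finite} and Lemma \ref{LEM:Stable}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{THM:TensorRank}]
Sufficiency is Theorem \ref{THM:Tensor} applied to $\varphi(\T)$. For necessity, regard a matrix $A$ as a tensor with unfoldings $A$ and $A^T$. The hypothesis gives
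\begin{equation}\label{EQN:Transpose}
\rho(R)=\rho(A)\ \text{ and }\ \rho(C^T)=\rho(A^T)\quad\Longrightarrow\quad\rho(U)=\rho(A).
\end{equation}
Selecting all rows shows that $\rho(C^T)=\rho(A^T)$ implies $\rho(C)=\rho(A)$. Build a matrix one column at a time. Each step raises its rank by at most one, and only if it raises the rank of the transpose. Hence $\rho(A)\leq\rho(A^T)$ for all $A$, and equality follows by symmetry.

Now \eqref{EQN:Transpose} gives condition (1) of Theorem \ref{THM:Integer}, so $\rho=\rank\circ\,\varphi$ for a homomorphism $\varphi$ to a division ring. For $a,b\in S$, the matrix
\[\mat{1&b\\a&ab}=\mat{1\\a}\mat{1&b}\]
has rank one. So does its transpose, which forces $\varphi(a)\varphi(b)=\varphi(b)\varphi(a)$. The division subring generated by $\varphi(S)$ is therefore a field.
\end{proof}

\subsection{The t-product}

Tensors in $\F^{m\times n\times\ell}$ under the t-product are $m\times n$ matrices over the commutative ring $\F[x]/(x^\ell-1)$. Theorems \ref{THM:Semiring} and \ref{THM:Finite} therefore characterize t-CUR decompositions over every field $\F$. This includes fields whose characteristic divides $\ell$, where the Fourier diagonalization used in \cite{Hamm} is unavailable.

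\end{document}
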